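\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\T}{^{\rm T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Res}{\operatorname{Res}}
\allowdisplaybreaks

\begin{document}

\title{Time-Ordered Adaptive Observation and Reinforcement Learning for Polynomial Systems With Process and Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a nonlinear plant can be learned from one noisy output by linear regression, at the rate of noise-free state measurement up to logarithmic factors. The plant is an integrator chain of any order with unknown polynomial drift and input gain, subject to white process and sensor noise of fixed intensity. The input is bounded and piecewise constant, and the state obeys a moment bound. We first prove that stationary least squares on a linear extended state observer is inconsistent in the high-gain limit for every choice of gains: a stable linear plant is learned as one whose poles are all unstable. We then design a time-ordered observer of fixed dimension that needs neither the noise intensities nor a nonlinear filter. Its excitation condition involves only the sample variance of the input, and none is needed when the input gain is known. Given a planner and known noise intensities, it yields episodic output-feedback reinforcement learning with no probing signal and regret $\sqrt K$ over $K$ episodes, up to logarithms. Neither rate can be improved beyond logarithmic factors in the worst case.
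\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) identifies a plant online and computes a policy from the identified model \cite{Kama}. If the drift is linear in its parameters, and the state and its derivative are measured, identification is a linear regression. Concurrent learning then replaces persistence of excitation by a rank condition on recorded data \cite{Chow}. Ran and Xie \cite{Ran} carried this program over to output feedback. A high-gain extended state observer (ESO) reconstructs the state and the current value of the drift, and the latter is regressed on functions of the former. Their analysis is noise-free, assumes the rank condition, and leaves an unknown input gain as an open problem.

It is natural to ask whether such a regression can survive noise. Robust adaptive observers and moving horizon estimators bound the parameter error by the size of the disturbances \cite{Bin,Schiller,Tagh}, and these bounds do not vanish as data accumulate. Under process noise, regression on differentiated outputs is known to be biased. Corrections exist for linear systems \cite{Sod} and for second-order diffusions \cite{Gloter,Pokern,Bruck}, in regimes where sensor noise is absent or small.

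When both noises have fixed intensity, the state cannot be reconstructed even if the plant is known. Maximum likelihood remains consistent under general conditions \cite{Douc}, but it needs a nonlinear filter and the global maximum of a nonconcave function. Its online version is shown to approach stationary points \cite{Surace}. Regret bounds are available for nonlinear systems with measured state \cite{Kakade,Treven}, for partially observed linear systems \cite{Lale}, and, through likelihood maximization, for classes of partially observed Markov decision processes \cite{Liu}.

We show that linear regression suffices for polynomial plants of the form studied in \cite{Ran}, under bounded sampled-data inputs and a moment bound on the state. There are three contributions.

\begin{enumerate}
\item We compute the high-gain bias of stationary least squares for every linear ESO, with any number of extended states. Total nonnegativity of the Hurwitz matrix shows that no tuning removes it (Theorem 1).
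\item We replace each monomial of the state by a product of derivative estimates from disjoint time windows, with the extended state last. This removes the biases of both noises without knowledge of their intensities. The parameter error matches the full-state lower bound up to logarithms (Theorem 2 and Proposition 1). To our knowledge, no earlier estimator attains this rate in this setting by solving linear equations.
\item With a planner and known noise intensities, we obtain episodic regret $\sqrt K$, up to logarithms, against the best sampled-data output-feedback policy for the true plant. The drift and the input gain are both unknown, and no rank condition or probing signal is used (Theorem 3).
\end{enumerate}

Several ingredients are borrowed: polynomial differentiation kernels \cite{Mboup}, products of independent measurements \cite{Hausman}, the shift of the highest derivative \cite{Sod}, high-order generator expansions \cite{Stanton}, and optimism \cite{Abbasi}. The new step is that time ordering makes the regression accurate to arbitrarily high order, although the paths are rough. Geometrically spaced windows keep the resulting noise amplification polylogarithmic.

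Section \ref{S2} formulates the problems. Sections \ref{S3} and \ref{S4} treat observation and control. Section \ref{S5} contains examples and lower bounds, and Section \ref{S6} concludes.

\section{Problem Formulation}\label{S2}

\subsection{Notations and Definitions}

The Euclidean and Frobenius norms are written $|\cdot|$. The norm of a polynomial is that of its coefficient vector. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. For matrices $E$ and $V\succ0$, $|E|_V^2=\operatorname{tr}(EVE\T)$. We write $\partial_i=\partial/\partial x_i$.

The number of sampling periods is $N$, and
\[
q=\lceil4\ln N\rceil .
\]
The letter $C$ denotes a constant that depends only on the numbers $n,D,\gamma$ introduced below. The letter $c$, the constants in $O(\cdot)$, and the threshold in ``$N$ large'' may also depend on the other fixed problem data, but not on the input. These constants may change between occurrences. For $N$ large, a factor $c$ is absorbed in $q^C$.

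\subsection{Problem Statement}

Consider the system
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dd x&=\big[Ax+B(f(x)+g(x)u)\big]\dd t+\sigma B\,\dd w,\\
\dd Y&=x_1\,\dd t+\nu\,\dd v,
\end{aligned}\right.
\end{equation}
where $(A,B)$ is a chain of $n$ integrators, $\sigma>0$, and $\nu\ge0$. The pair $(w,v)$ is a standard planar Brownian motion for a filtration $(\F_t)$. Only $Y$ and $u$ are observed.

The unknown functions $f$ and $g$ are polynomials of degree at most $D\ge1$. Let $\Phi(x)\in\mathbb R^m$ list all monomials of degree at most $D$. Then
\[
F(x,u):=f(x)+g(x)u=\Phi(x)\T W\varphi,\qquad \varphi=[1~~u]\T,
\]
where $W=[W_f~~W_g]\in\mathbb R^{m\times2}$. For constant $u$, the generator of the state is
\[
\Lg=\sum_{i<n}x_{i+1}\partial_i+F\partial_n+\tfrac12\sigma^2\partial_n^2 .
\]

Fix a period $\tau>0$ and let $t_k=(k-1)\tau$. On $[t_k,t_{k+1})$ the input equals an $\F_{t_k}$-measurable value $u_k\in[-1,1]$, and $\varphi_k=[1~~u_k]\T$. Thus any bounded sampled-data feedback is allowed. The state may be reset at the instants $t_k$.

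\emph{Assumption A1:} There are $M,\gamma>0$ such that $|W|\le M$ and $\|x(t)\|_p\le Mp^\gamma$ for all $t$ and all $p\ge1$.

This takes the place of the bounded-signal assumption in \cite{Ran}. Gaussian tails correspond to $\gamma=1/2$. Section \ref{S5} gives a Lyapunov criterion.

\emph{Problem 1 (Estimation From a Noisy Output):} Knowing only $n,D,\gamma,\tau$, estimate $W$ online with a memory of fixed dimension.

\emph{Problem 2 (Output-Feedback RL):} Approach the cost of the best sampled-data output-feedback policy for the true plant, without adding a probing signal.

\section{Time-Ordered Adaptive Observation}\label{S3}

\subsection{The Bias of Extended State Observers}

We first examine the ESO with a perfect sensor. Let $u=0$, and consider the observer with $r\ge1$ extended states,
\begin{equation}\label{eso}
\dot{\widehat x}_i=\widehat x_{i+1}+l_i\varepsilon^{-i}(x_1-\widehat x_1),\quad 1\le i\le n+r,
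\end{equation}
where $\widehat x_{n+r+1}=0$ and
\[
\chi(s)=s^{n+r}+l_1s^{n+r-1}+\dots+l_{n+r}=\sum_jc_js^j
\]
is Hurwitz. We set $c_j=0$ for $j<0$ and $j>n+r$, and write $\widehat x=[\widehat x_1,\dots,\widehat x_n]\T$. Apart from saturations, \cite{Ran} uses the case $r=1$.

A finite history stack cannot average out noise, so we let the regression use all the data. In steady state its solution is
\[
W_\varepsilon=\E[\Phi(\widehat x)\Phi(\widehat x)\T]^{-1}\,\E[\Phi(\widehat x)\widehat x_{n+1}].
\]

\emph{Theorem 1:} Let $x$ be a stationary solution of (\ref{plant}) with $u=0$ that satisfies Assumption A1, and let (\ref{eso}) be in steady state. Then
\begin{equation}\label{bias}
\lim_{\varepsilon\to0}W_\varepsilon=W_f+\kappa\sigma^2\,\E[\Phi(x)\Phi(x)\T]^{-1}\E[\partial_n\Phi(x)],
\end{equation}
where, with the Hurwitz matrix $H=(c_{2j-i})_{i,j=1}^{n+r-1}$,
\begin{equation}\label{kappa}
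\kappa=\tfrac12\big(1+H_{rr}(H^{-1})_{rr}\big)\ge1 .
\end{equation}
The limit never equals $W_f$. If the plant is linear and Hurwitz, the limiting model is linear, does not depend on $\sigma$, and has all its poles in the open right half-plane.

\emph{Proof:} \emph{Step 1 (The limit).} Let $\chi_j=c_0+\dots+c_js^j$ and $T_j=\chi_j/\chi$. Solving (\ref{eso}) gives $\widehat x_i=T_{n+r-i}(\varepsilon s)s^{i-1}x_1$. Put $\xi=T_{r-1}(\varepsilon s)x_n$ and $S=c_rs^{r-1}/\chi$. Then
\[
\widehat x_{n+1}=\dot\xi=T_{r-1}(\varepsilon s)\,sx_n,\qquad
\widehat x_n-\xi=\varepsilon S(\varepsilon s)\,sx_n .
\]
A stable strictly proper filter with time scale $\varepsilon$, driven by $\dd x_n=f\dd t+\sigma\dd w$, returns a Wiener integral of size $\varepsilon^{-1/2}$ plus a term $O(1)$. Since $T_j(0)=1$, the filters $(T_j-1)/s$ are stable and strictly proper. Hence, in every $L^p$, we have $\widehat x_i-x_i=O(\varepsilon)$ for $i<n$, while $\widehat x_n-x_n$ and $\xi-x_n$ are $O(\sqrt\varepsilon)$.

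With $z=[x_1,\dots,x_{n-1},\xi]\T$, Taylor's formula gives
\begin{align}
\E[\Phi(\widehat x)\widehat x_{n+1}]={}&\E[\Phi(z)\dot\xi]\nonumber\\
&+\E[\partial_n\Phi(x)(\widehat x_n-\xi)\widehat x_{n+1}]+o(1).\label{split}
\end{align}
Choose a polynomial vector $\Psi$ with $\partial_n\Psi=\Phi$. Stationarity of $\Psi(z)$ yields
\[
\E[\Phi(z)\dot\xi]=-\sum_{i<n}\E[x_{i+1}\partial_i\Psi(z)].
\]
Since $z\to x$ and $\E[\Lg\Psi(x)]=0$, this tends to $\E[\Phi f]+\frac12\sigma^2\E[\partial_n\Phi]$.

In the second term of (\ref{split}), taken at time $0$, replace $x(0)$ by $x(-\sqrt\varepsilon)$. In the other two factors keep only the Wiener integrals over $[-\sqrt\varepsilon,0]$. The total error is $o(1)$. By independence and the It\^o isometry, the limit is $\sigma^2\langle S,T_{r-1}\rangle\E[\partial_n\Phi]$, with the $H_2$ inner product. The matrix $\E[\Phi\Phi\T]$ is invertible by Lemma 2 below. This proves (\ref{bias}) with $\kappa=\frac12+\langle S,T_{r-1}\rangle$.

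\emph{Step 2 (The constant).} Write $\chi=\chi_r+s^{r+1}P$. Let $\Res$ denote the sum of residues at the roots of $\chi$, and set
\[
\rho_j=2(-1)^r\Res\frac{s^{2j}P(s)}{\chi(s)\chi(-s)} .
\]
We have $2\sum_jc_{2j-i}s^{2j}=s^i\chi(s)+(-s)^i\chi(-s)$. Also $P/\chi=s^{-r-1}+O(s^{-n-r-1})$ at infinity. For $1\le i<n+r$ it follows that
\[
\sum_jH_{ij}\rho_j=(-1)^{r+i}\Res\frac{s^iP}{\chi}=\delta_{ir}.
\]
Next, $\langle S,T_r-T_{r-1}\rangle=0$ because the integrand is odd. Closing the contour to the left gives
\[
\langle S,T_{r-1}\rangle=c_r\Res\frac{(-s)^{r-1}\chi_r(s)}{\chi(s)\chi(-s)}=\tfrac12c_r\rho_r .
\]

The matrix $H$ is a leading block of the Hurwitz matrix of the reversed polynomial of $\chi$, which is also Hurwitz. Hence $\det H>0$ and all minors of $H$ are nonnegative \cite{Asner}. In particular $c_r\rho_r=H_{rr}(H^{-1})_{rr}$. For a matrix with nonnegative minors, Fischer's inequality bounds the determinant by the product of any two complementary principal minors \cite{Fallat}. Applied to the index set $\{r\}$, it gives $H_{rr}(H^{-1})_{rr}\ge1$. This proves (\ref{kappa}).

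\emph{Step 3 (Consequences).} The bias is nonzero because $x_n$ is an entry of $\Phi$. For a linear plant with Hurwitz state matrix $A_f$, the state is Gaussian with covariance $\sigma^2\Sigma$, where $A_f\Sigma+\Sigma A_f\T=-BB\T$. Gaussian integration by parts gives $\sigma^2\E[\partial_n\Phi]=\E[\Phi\,x\T\Sigma^{-1}B]$. The limiting model therefore has state matrix $\widehat A=A_f+\kappa BB\T\Sigma^{-1}$, and
\[
\widehat A\Sigma+\Sigma\widehat A\T=(2\kappa-1)BB\T .
\]
Since $\Sigma\succ0$ and $(\widehat A,B)$ is controllable, $-\widehat A$ is Hurwitz. \hfill$\blacksquare$

\emph{Remark 1 (Learning Backward in Time):} Consistency requires $\kappa=0$, the It\^o integral. The Wong--Zakai value \cite{WZ} is $\kappa=1/2$. The value $\kappa=1$ is the backward integral, which is associated with the time-reversed diffusion \cite{Anderson}. Every observer (\ref{eso}) lies at or beyond this last value. This does not conflict with the noise-free results of \cite{Ran}.

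\subsection{Observer Design}

Choose exponents $\alpha_1,\alpha_2>0$ and set
\[
\varepsilon=q^{-\alpha_1},\qquad \lambda=q^{\alpha_2},\qquad s_k=t_k+\varepsilon .
\]
For $N$ large, $2\varepsilon\le\tau$. Define $2D$ consecutive windows
\[
I_a=\big[\varepsilon q^{-2(2D-a+1)},\ \varepsilon q^{-2(2D-a)}\big],\quad 1\le a\le2D .
\]
For $1\le i\le n+1$, let $G_{a,i}$ be the unique polynomial of degree at most $q$ such that
\begin{equation}\label{kernel}
\int_{I_a}G_{a,i}(t)p(t)\,\dd t=p^{(i-1)}(0)\quad\text{whenever }\deg p\le q .
\end{equation}
During period $k$ the observer computes
\[
z_{a,i}=\int_{I_a}G_{a,i}(t)\,\dd Y(s_k+t).
\]
Each window thus provides its own estimate of the state and of the extended state at the common instant $s_k$.

For a monomial of degree $d\le2D$ with $i_1\le\dots\le i_d$, define the \emph{time-ordered product}
\[
[x_{i_1}x_{i_2}\cdots x_{i_d}]=z_{1,i_1}z_{2,i_2}\cdots z_{d,i_d},\qquad[1]=1 .
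\]
The data of period $k$ are the symmetric matrix $Z_k$ and the vector $\Lambda_k$ given by
\[
(Z_k)_{ij}=[\Phi_i\Phi_j],\qquad(\Lambda_k)_i=[\Phi_i]\,z_{2D,n+1}.
\]
The estimate $\widehat W_k$ solves the linear equation
\begin{equation}\label{ls}
\lambda\widehat W_k+\sum_{j\le k}Z_j\widehat W_k\varphi_j\varphi_j\T=\sum_{j\le k}\Lambda_j\varphi_j\T ,
\end{equation}
and is set to zero if the equation is singular.

\emph{Remark 2 (Structure):} Disjoint windows make the sensor errors in a product independent. Placing the extended state last selects the It\^o integral. The pause from $t_k$ to $s_k$ lets fresh process noise excite the plant after $u_k$ has been chosen. The memory consists of $2D(n+1)$ integrators and the running sums that define (\ref{ls}), so its dimension does not depend on $N$.

\subsection{Convergence Analysis}

Define the $2\times2$ matrix $V_k=I+\sum_{j\le k}\varphi_j\varphi_j\T$ and the mean input $\bar u_k=k^{-1}\sum_{j\le k}u_j$.

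\emph{Theorem 2:} There are $\alpha_1,\alpha_2,\alpha_3$, depending only on $n,D,\gamma$, with the following property. If Assumption A1 holds and $N$ is large, then with probability at least $1-N^{-2}$,
\begin{equation}\label{main}
|\widehat W_k-W|_{V_k}\le q^{\alpha_3}\qquad\text{for all }0\le k\le N .
\end{equation}
On this event, for $k\ge1$,
\begin{equation}\label{var}
|\widehat W_k-W|^2\le\frac{q^{2\alpha_3}}{1+\frac12\sum_{j\le k}(u_j-\bar u_k)^2}.
\end{equation}
If $g$ is known, then on the same event $\widehat W_k[1~~\bar u_k]\T-\bar u_kW_g$ is within $q^{\alpha_3}/\sqrt k$ of $W_f$, with no condition on the variation of the input.

The proof rests on two lemmas. The first says that, in conditional mean, the data behave like exact measurements of the state and the drift.

\emph{Lemma 1:} Under Assumption A1, for a sufficiently large $\alpha_1=\alpha_1(n,D,\gamma)$ and $N$ large, $\|Z_k\|_q+\|\Lambda_k\|_q\le q^C$. Moreover, with $x=x(s_k)$,
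\begin{align*}
\big\|\E[Z_k|\F_{s_k}]-\Phi(x)\Phi(x)\T\big\|_1&\le e^{-q},\\
\big\|\E[\Lambda_k|\F_{s_k}]-\Phi(x)F(x,u_k)\big\|_1&\le e^{-q}.
\end{align*}

\emph{Proof:} Shift time so that $s_k=0$.

\emph{Step 1 (Kernel bounds).} We use three classical inequalities for a polynomial $p$ of degree at most $q$ on $I=I_a$ \cite{Borwein}:
\begin{gather*}
\sup_I|p|\le\frac{q+1}{|I|^{1/2}}\|p\|_{L^2(I)},\qquad
\sup_I|p'|\le\frac{2q^2}{|I|}\sup_I|p|,\\
|p(0)|\le\Big(\frac{q+1}{q-1}\Big)^q\sup_I|p|\le9\sup_I|p| .
\end{gather*}
The last is Chebyshev's growth bound, for an interval whose endpoints have ratio $q^{-2}$. By duality in (\ref{kernel}),
\begin{equation}\label{kb}
\|G_{a,i}\|_{L^1(I_a)}\le\|G_{a,i}\|_{L^2(I_a)}\le(q/\varepsilon)^C .
\end{equation}
Assumption A1 and the Gaussian moment bound give $\|z_{a,i}\|_{2Dq}\le(q/\varepsilon)^C$. H\"older's inequality proves the first claim.

\emph{Step 2 (Sensor noise).} Each nonconstant entry of $Z_k$ or $\Lambda_k$ is a product $\Pi=z_{a_1,i_1}\cdots z_{a_d,i_d}$ with $a_1<\dots<a_d$. Only $i_d$ can equal $n+1$. Condition on $\F_0$ and on the path of $w$ over $[0,\varepsilon]$. The input is held, so this fixes the path of $x$. The integrals against $\dd v$ over different windows remain independent and centered. Hence
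\begin{equation}\label{corr}
\E[\Pi|\F_0]=\int_{I_{a_1}\times\dots\times I_{a_d}}\mathcal M(\theta)\prod_{b=1}^dG_{a_b,i_b}(\theta_b)\,\dd\theta,
\end{equation}
where $\mathcal M(\theta)=\E[x_1(\theta_1)\cdots x_1(\theta_d)|\F_0]$. On the whole domain of integration, $0=:\theta_0\le\theta_1\le\dots\le\theta_d\le\varepsilon$.

\emph{Step 3 (Expansion).} For a polynomial $p$ and $0\le s\le t\le\varepsilon$, repeated use of It\^o's formula gives
\begin{align}
\E[p(x(t))|\F_s]={}&\sum_{i\le j}\frac{(t-s)^i}{i!}\Lg^ip(x(s))\nonumber\\
&+\int_s^t\frac{(t-t')^j}{j!}\E[\Lg^{j+1}p(x(t'))|\F_s]\,\dd t' .\label{dynkin}
\end{align}
The stochastic integrals are true martingales by Assumption A1.

Apply (\ref{dynkin}) on $[\theta_{d-1},\theta_d]$, then on $[\theta_{d-2},\theta_{d-1}]$, and so on. In each term, expand until the total power of the time increments is $q$. Let $X$ denote multiplication by $x_1$. The retained terms form a polynomial $\mathcal P(\theta)$. It is the part of total degree at most $q$ of the formal power series
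\begin{equation}\label{series}
e^{\theta_1\Lg}Xe^{(\theta_2-\theta_1)\Lg}X\cdots e^{(\theta_d-\theta_{d-1})\Lg}X\,1,
\end{equation}
evaluated at $x(0)$.

There are at most $d(q+1)^d$ remainder terms. Each carries a factor of at most $\varepsilon^{q+1}$, fewer than $d$ factors $x_1(\theta_b)$, and one polynomial in the state. That polynomial is obtained from $1$ by $q+1$ applications of $\Lg$ and at most $d$ of $X$. All degrees are at most $Cq$, so each application of $\Lg$ multiplies the sum of the absolute coefficients by at most $cq^2$. Assumption A1 bounds moments of order $Cq$ by $q^{Cq}$. Therefore
\[
\|\mathcal M(\theta)-\mathcal P(\theta)\|_1\le(\varepsilon q^{C_0})^{q+1},
\]
where $C_0$ depends on $n,D,\gamma$ but not on $\alpha_1$. Take $\alpha_1\ge C_0+1$. By (\ref{kb}), replacing $\mathcal M$ by $\mathcal P$ in (\ref{corr}) causes an $L^1$ error of at most $q^{C-q}=o(e^{-q})$.

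\emph{Step 4 (Time ordering).} The polynomial $\mathcal P$ has degree at most $q$ in each variable. By (\ref{kernel}), its integral in (\ref{corr}) equals its mixed derivative of orders $i_1-1,\dots,i_d-1$ at $\theta=0$. The total order is at most $2Dn\le q$, so this derivative can be read from (\ref{series}).

Since $\Lg1=0$, the series (\ref{series}) equals $X(\theta_1)\cdots X(\theta_d)1$, where $X(t)=e^{t\Lg}Xe^{-t\Lg}$. The required derivative is thus $X_{i_1}\cdots X_{i_d}1$, with $X_1=X$ and $X_{i+1}=\Lg X_i-X_i\Lg$. Direct computation gives
\[
X_i=x_i\quad(i\le n),\qquad X_{n+1}=F+\sigma^2\partial_n .
\]
If $X_{n+1}$ occurs, it is the last factor and acts on the constant $1$, so the term $\sigma^2\partial_n$ contributes nothing. The derivative is therefore $x_{i_1}\cdots x_{i_d}$ for an entry of $Z_k$, and $x_{i_1}\cdots x_{i_{d-1}}F$ for an entry of $\Lambda_k$. \hfill$\blacksquare$

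The second lemma replaces the rank condition.

\emph{Lemma 2:} Let $\alpha_1>2D(\gamma+1)$ and let $N$ be large. There is $\mu=q^{-C}$ such that, on the event $|x(t_k)|\le\varrho:=q^{\gamma+1}$,
\[
\bar Z_k:=\E[\Phi(x(s_k))\Phi(x(s_k))\T|\F_{t_k}]\succeq\mu I .
\]

\emph{Proof:} Condition on $\F_{t_k}$. The process $\widetilde w(t)=\varepsilon^{-1/2}(w(t_k+\varepsilon t)-w(t_k))$ is a standard Brownian motion. Let $\Omega_0=\{\sup_{t\le1}|\widetilde w(t)|\le1\}$ and $\zeta=\int_0^1e^{A(1-t)}B\,\dd\widetilde w$. The event $\Omega_0$ has positive probability. The vector $\zeta$ has a density, and integration by parts shows that it is bounded on $\Omega_0$. Hence there is $\beta=\beta(n,D)>0$ such that
\begin{equation}\label{pd}
\E[p(\zeta)^2\mathbf 1_{\Omega_0}]\ge\beta|p|^2\qquad\text{whenever }\deg p\le D .
\end{equation}

Since $\sqrt\varepsilon\varrho^D\to0$, variation of constants shows that on $\Omega_0$ the state stays in the ball of radius $2\varrho$ during $[t_k,s_k]$. It also gives
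\[
x(s_k)=e^{A\varepsilon}x(t_k)+\sigma U(\zeta+\eta),\quad U=\operatorname{diag}(\varepsilon^{n-i+1/2}),
\]
with $|\eta|\le c\sqrt\varepsilon\varrho^D$ on $\Omega_0$. There $|p(\zeta+\eta)-p(\zeta)|\le c|\eta||p|$. Thus (\ref{pd}) holds for $\zeta+\eta$ with $\beta/4$ in place of $\beta$.

Given a polynomial $p_0$ of degree at most $D$, apply this to $p(z)=p_0(e^{A\varepsilon}x(t_k)+\sigma Uz)$. Inverting the affine substitution gives $|p_0|\le c(\varrho\varepsilon^{-n})^D|p|\le q^C|p|$, and the lemma follows. \hfill$\blacksquare$

\emph{Proof of Theorem 2:} Fix $\alpha_1$ as in the lemmas, and let $\xi_j=\Lambda_j-Z_jW\varphi_j$.

\emph{Step 1 (Truncation).} Let $X_j$ be any fixed entry of $\xi_j$ or of $Z_j-\bar Z_j$. It is $\F_{t_{j+1}}$-measurable. By Lemma 1 and Assumption A1, $\|\E[X_j|\F_{t_j}]\|_1\le ce^{-q}$ and $\|X_j\|_q\le b/e$ for some $b=q^C$. Put
\[
X_j'=X_j\mathbf 1_{|X_j|\le b}-\E[X_j\mathbf 1_{|X_j|\le b}|\F_{t_j}].
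\]
These are martingale differences bounded by $2b$, and $\|X_j-X_j'\|_1\le(2b+c)e^{-q}$. Also $\mathbb P(|x(t_j)|>\varrho)\le(M/q)^q\le e^{-q}$.

Since $e^{-q}\le N^{-4}$, Markov's inequality and Lemma 2 show that, outside an event of probability $o(N^{-2})$,
\begin{equation}\label{good}
\sum_{j\le N}|X_j-X'_j|\le1,\qquad\bar Z_j\succeq\mu I\quad(j\le N),
\end{equation}
where the first bound holds for every entry.

\emph{Step 2 (Concentration).} For $E\in\mathbb R^{m\times2}$, write $v_j=E\varphi_j$ and $S_k(E)=\sum_{j\le k}|v_j|^2$. Fix $E$ with $|E|\le1$. Let $d_j$ be $\pm v_j\T\xi_j$ or $\pm v_j\T(Z_j-\bar Z_j)v_j$, with each entry $X_j$ replaced by $X_j'$. Then $d_j$ is a martingale difference with $|d_j|\le cb|v_j|$, and $v_j$ is $\F_{t_j}$-measurable.

By Hoeffding's lemma and Ville's inequality, for each $\vartheta>0$, with probability at least $1-e^{-q^2}$,
\[
\sum_{j\le k}d_j\le\tfrac12\vartheta c^2b^2S_k(E)+q^2/\vartheta\qquad\text{for all }k\le N.
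\]
Take $\vartheta=\mu/(4c^2b^2)$ and a union bound over an $N^{-2}$-net of the unit ball, which needs at most $e^{Cq}$ points. Moving $E$ to the net changes either side by at most $q^C/N$. Together with (\ref{good}), this yields $\Gamma=q^C$ such that, with probability at least $1-N^{-2}$, (\ref{good}) holds and
\[
\Big|\sum_{j\le k}v_j\T\xi_j\Big|+\Big|\sum_{j\le k}v_j\T(Z_j-\bar Z_j)v_j\Big|\le\frac\mu4S_k(E)+\Gamma
\]
for all $k\le N$ and $|E|\le1$. By rescaling, every $E$ satisfies
\begin{align}
\sum_{j\le k}v_j\T Z_jv_j&\ge\tfrac34\mu S_k(E)-\Gamma|E|^2,\label{low}\\
\sum_{j\le k}v_j\T\xi_j&\le\tfrac14\mu S_k(E)+\Gamma(1+|E|^2).\label{up}
\end{align}

\emph{Step 3 (The error).} The number $\Gamma$ does not depend on $\lambda$. Choose $\alpha_2$ so that $\lambda\ge8\Gamma$. Then (\ref{ls}) is nonsingular by (\ref{low}). For $E=\widehat W_k-W$, the inner product of (\ref{ls}) with $E$ gives
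\[
\lambda|E|^2+\sum_{j\le k}v_j\T Z_jv_j=\sum_{j\le k}v_j\T\xi_j-\lambda\operatorname{tr}(E\T W).
\]
By (\ref{low}), (\ref{up}) and Young's inequality,
\[
\tfrac14\lambda|E|^2+\tfrac12\mu S_k(E)\le\Gamma+\tfrac12\lambda M^2 .
\]
Since $|E|_{V_k}^2=|E|^2+S_k(E)$, this proves (\ref{main}).

The matrix $V_k-I$ has determinant $k\sum_j(u_j-\bar u_k)^2$ and trace at most $2k$, which gives (\ref{var}). Finally, Jensen's inequality gives $|E[1~~\bar u_k]\T|^2\le S_k(E)/k$, which is the claim for known $g$. \hfill$\blacksquare$

\emph{Remark 3 (Excitation Condition):} Whatever the order and the degree, the condition in (\ref{var}) is one scalar computed from the input. Both $f$ and $g$ are learned once $\sum_j(u_j-\bar u_k)^2$ is large compared with a fixed power of $\ln N$. If the observer is restarted with $N=2,4,8,\dots$, then by the Borel--Cantelli lemma (\ref{main}) almost surely holds in all but finitely many runs.

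\section{Output-Feedback Reinforcement Learning}\label{S4}

\subsection{Control Design}

Under persistent noise the undiscounted infinite-horizon cost is infinite. We therefore consider $K$ episodes of $h$ periods each, and set $N=hK$. Each episode starts from a state drawn independently from a fixed law.

A \emph{policy} $\pi$ selects each input from a set $\mathcal U\subseteq[-1,1]$, as a measurable function of the output observed so far in the episode. For $Q\succ0$ and $R>0$, let
\[
J(W,\pi)=\E\int_0^{h\tau}(x\T Qx+Ru^2)\,\dd t,
\]
and let $J^*(W)=\inf_\pi J(W,\pi)$. If $\pi_\ell$ is used in episode $\ell$, the regret is
\[
\mathcal R_K=\E\sum_{\ell\le K}\big(J(W,\pi_\ell)-J^*(W)\big).
\]

\emph{Assumption A2:} The initial law, $\sigma$, $\nu$, and a set $\mathcal W\ni W$ are known. Assumption A1 holds on $[0,h\tau]$, with common constants, for every model in $\mathcal W$ and every policy.

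Let $\mathcal W_N\subseteq\mathcal W$ be a finite $1/N$-net. For each $W'\in\mathcal W_N$, a planner supplies a policy $\pi_{W'}$ and its cost, with $J(W',\pi_{W'})\le J^*(W')+1/N$. Like simulation of experience in \cite{Kama,Ran}, this step uses only the model. We make no claim about its computational cost.

Before episode $\ell$, put $k=(\ell-1)h$. Select $W_\ell\in\mathcal W_N$ by one of the following rules, and apply $\pi_\ell=\pi_{W_\ell}$.
\begin{itemize}
\item \emph{Greedy rule:} minimize $|W'-\widehat W_k|_{V_k}$.
\item \emph{Optimistic rule:} minimize $J(W',\pi_{W'})$ subject to $|W'-\widehat W_k|_{V_k}\le q^{\alpha_3}+1$. Take any model if none is feasible.
\end{itemize}

\subsection{Convergence Analysis}

\emph{Theorem 3:} Let Assumption A2 hold and let $K$ be large.
\begin{enumerate}
\item The optimistic rule satisfies $\mathcal R_K\le\sqrt K(\ln K)^C$.
\item If all models in $\mathcal W$ have the same $g$, the greedy rule satisfies the same bound. In addition, with probability at least $1-N^{-2}$,
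\[
J(W,\pi_\ell)-J^*(W)\le(\ln K)^C/\sqrt\ell\qquad\text{for all }\ell\le K .
\]
\end{enumerate}

\emph{Proof:} \emph{Step 1 (Comparison of models).} Fix $\pi$ and $W'\in\mathcal W$. Let $P$ and $P'$ be the laws of $(x,Y)$ in one episode under $W$ and $W'$. Neither model explodes. Girsanov's theorem, with localization, gives
\[
\mathrm{KL}(P\|P')\le\frac1{2\sigma^2}\E_P\int_0^{h\tau}\big(\Phi\T(W'-W)\varphi\big)^2\dd t .
\]
The episode cost has bounded second moment under both laws. Factor the difference of the densities as $(\sqrt{P}-\sqrt{P'})(\sqrt{P}+\sqrt{P'})$, and use the Cauchy--Schwarz inequality together with $\int(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. This gives
\begin{equation}\label{sim}
|J(W,\pi)-J(W',\pi)|^2\le c\,\E_P\!\int_0^{h\tau}\!|\Phi|^2|(W'-W)\varphi|^2\dd t .
\end{equation}
In particular, $|J(W,\pi)-J(W',\pi)|\le c|W-W'|$ uniformly in $\pi$, and the same bound holds for $J^*$.

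Let $W^\circ\in\mathcal W_N$ be within $1/N$ of $W$. Then $|W^\circ-W|_{V_k}\le1$ for $k\le N$. Call episode $\ell$ \emph{good} if the inequality in (\ref{main}) holds at $k=(\ell-1)h$. This is determined before the episode starts. Assumption A2 implies Assumption A1 for the whole run, so all episodes are good with probability at least $1-N^{-2}$. The other episodes contribute $O(1/N)$ to $\mathcal R_K$. In a good episode, both rules give
\begin{equation}\label{conf}
|W_\ell-W|_{V_k}\le3q^{\alpha_3}.
\end{equation}

\emph{Step 2 (Greedy rule).} The second column of $W_\ell-W$ vanishes, so (\ref{conf}) reads $|W_\ell-W|\le3q^{\alpha_3}/\sqrt{k+1}$. By Step 1, the excess cost is at most $c|W_\ell-W|+1/N$. Summing over $\ell$ proves part 2.

\emph{Step 3 (Optimistic rule).} In a good episode $W^\circ$ is feasible. Hence $J(W_\ell,\pi_\ell)\le J^*(W)+c/N$. Apply (\ref{sim}) with $W'=W_\ell$. By Assumption A2 there is $b=q^C$ such that the part of the expectation where $|\Phi|^2>b$ is at most $cbe^{-q}\le N^{-2}$. On the remaining part use (\ref{conf}) and $|E\varphi|^2\le|E|_V^2\,\varphi\T V^{-1}\varphi$. We obtain
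\begin{equation}\label{ep}
J(W,\pi_\ell)-J^*(W)\le q^C\Big(\E_\ell\sum_{j=k+1}^{k+h}\varphi_j\T V_k^{-1}\varphi_j\Big)^{1/2}+\frac cN,
\end{equation}
where $\E_\ell$ conditions on the earlier episodes.

For these $j$ we have $V_j\preceq(1+2h)V_k$. Also
\[
\varphi_j\T V_j^{-1}\varphi_j=1-\frac{\det V_{j-1}}{\det V_j}\le\ln\frac{\det V_j}{\det V_{j-1}} .
\]
Thus the sums in (\ref{ep}), added over all episodes, total at most $(1+2h)\ln\det V_N\le cq$. The Cauchy--Schwarz inequality gives $\mathcal R_K\le q^C\sqrt K$. \hfill$\blacksquare$

\emph{Remark 4 (A Single Trajectory):} Suppose that $g$ is known, Assumption A2 holds on $[0,\infty)$, and the cost is exponentially discounted. Step 1, applied to the running cost at time $t$, bounds the difference between two models by $c\sqrt t\,|W-W'|$. So $J$ is again Lipschitz in $W$, uniformly in $\pi$. By Step 2, with probability at least $1-N^{-2}$, the greedy policy computed after $k\le N$ periods is within $q^C/\sqrt{k+1}$ of the optimal infinite-horizon cost. No resets are needed, and the data may come from any policy.

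\section{Examples and Lower Bounds}\label{S5}

The examples in this section are analytical.

\subsection{Adaptive Observation}

Take $n=2$ and $f=-a_1x_1-a_2x_2$ with $a_1,a_2>0$. For the gains $(3,3,1)$ used in \cite{Ran}, formula (\ref{kappa}) gives $\kappa=17/16$. In Step 3 of the proof of Theorem 1, $B\T\Sigma^{-1}x=2a_2x_2$. The ESO regression therefore converges to
\[
\widehat f=-a_1x_1+\tfrac98a_2x_2 .
\]
The damping has the wrong sign for every $\sigma>0$, even with a perfect sensor. Theorem 2 recovers the true drift for every fixed $\nu$.

For nonlinear plants, the moment bounds can be checked as follows. Suppose that a polynomial $\mathcal E\ge1+|x|^2$ satisfies $\Lg\mathcal E\le c\,\mathcal E$ and $(\partial_n\mathcal E)^2\le c\,\mathcal E$ for all $|u|\le1$. Then $\Lg\mathcal E^p\le cp(\mathcal E^p+p^p)$. For bounded initial states, Gronwall's inequality gives $\|\mathcal E(x(t))\|_p=O(p)$ on an episode, so $\gamma=1/2$ is admissible. This covers the Duffing--van der Pol family
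\[
f=a_1x_1+a_2x_2-a_3x_1^3-a_4x_1^2x_2,\qquad g=a_5+a_6x_1,
\]
with bounded coefficients and $a_3,a_4\ge0$, by taking $\mathcal E=1+|x|^2+a_3x_1^4/2$. The origin may be unstable, and the sign of $g$ may be unknown.

\subsection{Optimality of the Rates}

\emph{Proposition 1:} Let $\delta=\frac12\min(1,\sigma/\sqrt\tau)$.
\begin{enumerate}
\item Fix deterministic inputs. Every estimator based on $k$ periods, even one that observes $x$ exactly, has error at least $\delta\lambda_{\min}(V_k)^{-1/2}$ with probability at least $1/4$ on some plant satisfying Assumption A1. If $g$ is known, the same holds with error $\delta/\sqrt{k+1}$. The constants in Assumption A1 do not depend on $k$.
\item There is a problem satisfying Assumption A2, with known $g$, on which every controller has worst-case regret at least $c\sqrt K$ for large $K$, with $c>0$.
\end{enumerate}

\emph{Proof:} For part 1, start from a Hurwitz linear plant with $g=1$ and $x(0)=0$. Form a second plant by adding $a\T\varphi$ to $F$, where $a\in\mathbb R^2$ and $a\T V_ka=4\delta^2$. Since $|a|\le1$, both satisfy Assumption A1 with fixed constants. The divergence between their path laws is at most $\tau a\T V_ka/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of them the error is at least $|a|/2$ with probability at least $1/4$. Take $a$ along an eigenvector for $\lambda_{\min}(V_k)$, or along $[1~~0]\T$ if $g$ is known.

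For part 2, take $h=1$, $x(0)=0$, $\mathcal U=\{-1,1\}$, $g=1$, and a constant drift $f=a\in[-1,1]$. The cost of the input $u$ is $c(a+u)^2$ plus a constant, so the wrong sign loses $4c|a|$. For $a=\pm\delta/\sqrt K$, the laws of the entire run have divergence at most $2\tau\delta^2/\sigma^2\le1/2$. In each episode the two error probabilities therefore add up to at least $1/2$. One of the two plants has regret at least $c\delta\sqrt K$. \hfill$\blacksquare$

\section{Conclusion}\label{S6}

Under process noise, stationary least squares on a linear high-gain ESO learns the wrong model for every tuning. For polynomial integrator chains with bounded sampled-data inputs and the moment bound of Assumption A1, time-ordered products repair the regression, even when the sensor is noisy too. One noisy output then gives the full-state estimation rate up to logarithms. With a planner and known noise intensities, it also gives square-root regret up to logarithms, with unknown input gain and no probing signal.

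The logarithmic exponents and the threshold on $N$ in these proofs are large and have not been optimized. Reducing them, and obtaining comparable rates for nonpolynomial regressors, remain open.

\end{document}
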